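\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\col}{col}

\begin{document}

\begin{frontmatter}

\title{An invariant pair approach to the universality of triangular solvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We examine the search for upper triangular solvents of a monic upper triangular matrix polynomial, a step used by Barkatou, Boito and Segura Ugalde \cite{BBS} after triangularization. Over $\mathbb{C}$, such a solvent always exists if the elementary divisors have degree at most two. With elementary divisors of degree three the problem becomes universal: in characteristic zero, the solution set of any system of integer polynomial equations is, up to a product with an affine space, the set of triangular solvents of a quadratic. A similar result holds for $S^2=A$, where $A$ is a triangular integer matrix with $A^3=0$. For this equation the existence of a triangular solution is $\exists\mathbb{R}$-complete over the reals and undecidable over the integers. We also exhibit matrices of order $n$ with bounded entries whose smallest triangular square root has norm $2^{2^{\Omega(\sqrt n)}}$, although they have a square root of norm at most $2n^2$.
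\end{abstract}

\end{frontmatter}

\section{Introduction}

Solvents play the role of roots for matrix polynomials. If $P(\lambda)=\sum_{j=0}^{\ell}A_j\lambda^j$ has coefficients of size $n\times n$, a solvent is an $n\times n$ matrix $S$ such that
$$
P(S):=\sum_{j=0}^{\ell}A_jS^j=0.
$$
Every monic complex $P(\lambda)$ is unimodularly equivalent to a monic upper triangular polynomial $T(\lambda)$ of the same degree: see \cite{TZ} and \cite{TTZ}, and also \cite{NTTZ} for algorithms and \cite{ADHM} for other fields. Motivated by the lack of symbolic methods for solvents, Barkatou, Boito and Segura Ugalde \cite[Section 6]{BBS} show that a solvent of $T(\lambda)$ yields one of $P(\lambda)$ whenever a certain block of the transformation is nonsingular. In their closing example they look for an upper triangular solvent of $T(\lambda)$, by choosing its diagonal and then solving for the other entries. One choice is inconsistent, and the other gives an affine line of solvents.

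How far can this procedure be taken? For the equation $S^2=A$ it is the Schur method of Bj\"orck and Hammarling \cite{BH}. In general, each entry above the diagonal satisfies a scalar linear equation whose coefficients depend on the entries already computed. When the coefficient of the unknown vanishes, one is left with a free parameter and a consistency condition, and the parameter may enter later conditions. These conditions can fail even when a solvent exists: the $3\times3$ matrix $e_1e_2^T$ has a square root, but no triangular one. Our purpose is to determine how complicated they can be.

Solvents of unrestricted shape are described by invariant subspaces of a linearization \cite{GLR}, \cite{CP}. Krupnik \cite{Kru} proved that a monic complex polynomial is a product of linear factors if its elementary divisors have degree at most two. The existence of a complex square root of $A$ can be read from the ranks of the powers of $A$ \cite{CL}. For roots subject to a constraint, the closest hardness result that we know is due to Bausch and Cubitt \cite{BC}, who show that the existence of a stochastic square root is NP-complete. We are not aware of earlier complexity results for the triangular constraint.

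Here we show that the answer changes between elementary divisors of degree two and of degree three. Up to degree two, every monic triangular complex polynomial has a triangular solvent. If degree three is allowed, then for each fixed $\ell\geq2$, and over any field of characteristic zero, deciding whether a triangular solvent exists is as hard as deciding whether an arbitrary system of integer polynomial equations has a solution. The same is true, over any integral domain, for triangular square roots of triangular integer matrices with cube zero. All these hard instances have an explicit solvent of unrestricted shape, so the difficulty comes entirely from the triangular constraint.

Results of this kind are known as universality theorems, after Mn\"ev \cite{Mnev}. Two ideas in our proofs come from representation theory. One is Reineke's description of a variety by common invariant subspaces \cite{Rei}. The other is the encoding of linear maps by their graphs, used by Brenner \cite{Bre} to realize algebras as stabilizers of a few subspaces. The threshold also has a precedent: under triangular similarity, triangular matrices with square zero form finitely many orbits \cite{Mel}, whereas the classification of matrices with cube zero is wild \cite{Boos}.

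In Section \ref{sec_pairs} we describe triangular solvents by means of invariant pairs. Section \ref{sec_existence} contains the existence result, Theorem \ref{thm_two}. The main results are Theorem \ref{thm_three} in Section \ref{sec_universal} and Theorem \ref{thm_root} in Section \ref{sec_roots}. The lower bounds that follow from them are Corollaries \ref{cor_complexity} and \ref{cor_norm}.

\section{Triangular matrix polynomials and invariant pairs}\label{sec_pairs}

From now on, \emph{triangular} means upper triangular, and $\K$ is a field unless stated otherwise. Two sets of vectors or matrices over $\K$ are \emph{isomorphic}, written $\simeq$, if there are mutually inverse maps between them given by rational functions whose denominators take invertible values on these sets.

Let $F_i$ be the span of the first $i$ coordinate vectors. The \emph{pivot} of a nonzero vector is the index of its last nonzero entry. For a subspace $L$, let $\piv(L)$ be the set of pivots of its nonzero vectors, so that
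$$
\dim(L\cap F_i)=|\piv(L)\cap\{1,\ldots,i\}|.
$$
There is a unique basis matrix of $L$ whose rows with indices in $\piv(L)$ form the identity. We call it the \emph{echelon basis} and use its entries as coordinates for $L$. For a square matrix $A$ and a set of indices $\Pi$, put
$$
\Omega(A,\Pi)=\{L:\ AL\subseteq L,\ \piv(L)=\Pi\}.
$$

Recall that $(X,J)$ is an \emph{invariant pair} for $P(\lambda)$ if $\sum_jA_jXJ^j=0$. We write $\col(B_k)$ for the block column with blocks $B_0,\ldots,B_{\ell-1}$.

\begin{definition}\label{def_pair}
Divide the indices $1,\ldots,\ell n$ into $n$ consecutive groups of size $\ell$, called levels, and let $M_i=F_{\ell i}\subseteq\K^{\ell n}$. A pair $(X,J)\in\K^{n\times\ell n}\times\K^{\ell n\times\ell n}$ is called triangular if, for every $i$:
\begin{enumerate}
\item[(i)] $JM_i\subseteq M_i$ and $XM_i\subseteq F_i$;
\item[(ii)] $\col(x_iJ_i^k)$ is nonsingular, where $J_i$ is the diagonal block of $J$ in level $i$ and $x_i\in\K^{1\times\ell}$ is the part of the $i$-th row of $X$ in that level.
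\end{enumerate}
\end{definition}

The next result adapts the classical description of solvents in \cite{GLR} to the triangular setting.

\begin{proposition}\label{prop_pair}
A triangular pair $(X,J)$ is an invariant pair for a unique monic polynomial $T(\lambda)$ of degree $\ell$. This polynomial is triangular and has the same elementary divisors as $J$. Every monic triangular polynomial arises in this way.

The triangular solvents of $T(\lambda)$ correspond bijectively to the $J$-invariant subspaces with exactly one pivot in each level. For each fixed set of pivots, the correspondence is an isomorphism.
\end{proposition}

\begin{proof}
The matrix $V=\col(XJ^k)$ maps $M_i$ into $F_i^{\ell}=F_i\oplus\cdots\oplus F_i$. The induced map from $M_i/M_{i-1}$ to $F_i^\ell/F_{i-1}^\ell$ is the matrix in (ii). Hence $V$ is invertible and $VM_i=F_i^\ell$. The invariant pair equation for $T(\lambda)=\lambda^\ell I+\sum_{k<\ell}\lambda^kT_k$ has the unique solution
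\begin{equation}\label{eq_coeff}
\begin{bmatrix}T_0&\cdots&T_{\ell-1}\end{bmatrix}=-XJ^\ell V^{-1}.
\end{equation}
This matrix maps $F_i^\ell$ into $F_i$, so each $T_k$ is triangular. Moreover, $C=VJV^{-1}$ is the block companion matrix of $T(\lambda)$, which gives the claim about elementary divisors. Conversely, given $T(\lambda)$, start from the pair $([I\ 0\ \cdots\ 0],C)$ and reorder the indices so that level $i$ consists of the $i$-th index of each block. Then (i) holds and the matrix in (ii) is the identity.

If $S$ is a solvent, then $Q=V^{-1}\col(S^k)$ satisfies $JQ=QS$ and $XQ=I$. Its range $L$ is therefore an invariant subspace on which $X$ is bijective. Conversely, let $Q$ be any basis matrix of such a subspace, and write $JQ=QR$ and $Y=XQ$. Then $(Y,R)$ is an invariant pair, so $S=YRY^{-1}$ is a solvent, and $VQY^{-1}=\col(S^k)$. The two constructions are thus inverse to each other.

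Suppose that $S$ is triangular. Then $V^{-1}\col(S^k)$ maps $F_i$ into $M_i$, so $\dim(L\cap M_i)\geq i$. Equality holds because $X$ maps $L\cap M_i$ injectively into $F_i$. Hence $L$ has one pivot in each level.

Suppose now that $L$ is any invariant subspace with one pivot in each level, and let $Q$ be its echelon basis. The first $i$ columns of $Q$ span $L\cap M_i$, so $R$ and $Y$ are triangular. The part $w\neq0$ of the $i$-th column in level $i$ satisfies $J_iw=r_{ii}w$. By (ii), $y_{ii}=x_iw\neq0$. Thus $Y$ is invertible and $S$ is triangular. Once the pivots are fixed, the passage between $S$ and the echelon basis is rational in both directions.
\end{proof}

We will compare sets of solvents with solution sets
\begin{equation}\label{eq_system}
\V(\K)=\{z\in\K^h:\ f_1(z)=\cdots=f_q(z)=0\},
\end{equation}
where the $f_k$ have integer coefficients. We always assume that $\deg f_k\leq2$ and $h\geq2$. Any system can be brought to this form in polynomial time by introducing variables for intermediate products, and a variable set to zero if necessary. This replaces $\V(\K)$ by an isomorphic set.

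\section{Existence of triangular solvents}\label{sec_existence}

We begin with a triangular counterpart of Krupnik's theorem.

\begin{theorem}\label{thm_two}
Let $T(\lambda)$ be a monic triangular polynomial of degree $\ell\geq 1$ over $\K$, with all its eigenvalues in $\K$. If its elementary divisors have degree at most two, then it has a triangular solvent over $\K$. Moreover, it is a product of $\ell$ monic triangular linear factors.
\end{theorem}

\begin{proof}
Let $(X,J)$ be a triangular pair for $T(\lambda)$. We first construct a Jordan basis of $J$ that contains a basis of every $M_i$. This amounts to the normal form in \cite{Mel}, and we recall the argument.

Each $M_i$ is the sum of its intersections with the generalized eigenspaces, so we may work in one such space. There $N=J-\mu I$ satisfies $N^2=0$. Choose a basis $v_1,v_2,\ldots$ in which $N$ is strictly triangular and each of these intersections is spanned by an initial segment. By adding to each $v_j$ a combination of earlier vectors, we can arrange that the nonzero vectors $Nv_j$ have distinct pivots in this basis. In particular, they are independent. If $Nv_j$ has pivot $i$, then $N^2v_j=0$ expresses $Nv_i$ in terms of the $Nv_k$ with $k<i$, so $Nv_i=0$. Replacing $v_i$ by $Nv_j$, for all such pairs, gives the required basis.

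Assign to level $i$ the $\ell$ vectors of the Jordan basis that lie in $M_i\setminus M_{i-1}$. Call a level \emph{deficient} if it contains no eigenvector. Every vector in a deficient level is the second member of a Jordan chain, whose first member lies in a level that is not deficient. Regard these chains as the edges of a bipartite multigraph on the levels. Deficient levels have degree $\ell$, and the others have degree at most $\ell$. Any $k$ deficient levels therefore have at least $k$ neighbours, and Hall's theorem gives a matching that covers all deficient levels.

Select both vectors of each chain in the matching, and one eigenvector in each unmatched level. Their span is invariant and meets $M_i$ in dimension $i$. Proposition \ref{prop_pair} now yields a triangular solvent $S$.

Finally, $T(\lambda)=\tilde T(\lambda)(\lambda I-S)$ with $\tilde T(\lambda)$ monic and triangular. The poles of $\tilde T(\lambda)^{-1}=(\lambda I-S)T(\lambda)^{-1}$ lie in $\K$ and have order at most two. So $\tilde T(\lambda)$ again satisfies the hypotheses, and the factorization follows by induction.
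\end{proof}

\begin{remark}
Once the eigenvalues are known, the proof needs only Gaussian elimination and a bipartite matching. It applies to every monic triangularization of a polynomial $P(\lambda)$ with such elementary divisors. To transfer the solvent to $P(\lambda)$, one must still check the nonsingularity condition in \cite[Section 6]{BBS}.
\end{remark}

\begin{example}\label{ex_three}
Both eigenvalues of
$$
T(\lambda)=\begin{bmatrix}(\lambda-1)^2&0&1\\0&(\lambda-2)^2&1\\0&0&(\lambda-1)(\lambda-2)\end{bmatrix}
$$
have algebraic multiplicity three. A triangular solvent must have $s_{11}=1$, $s_{22}=2$, $s_{33}\in\{1,2\}$ and $s_{12}=0$. The remaining equations are $s_{13}(s_{33}-1)=-1$ and $s_{23}(s_{33}-2)=-1$. Each of them excludes one value of $s_{33}$, so there is no triangular solvent.
\end{example}

\section{Universality of triangular solvents}\label{sec_universal}

What else can happen with elementary divisors of degree three? We first realize a general invariant subspace problem as a set $\Omega(A,\Pi)$ with $A^3=0$. Then we use the mechanism of Example \ref{ex_three} to force the pivots to be $\Pi$.

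\subsection{A family of matrices with cube zero}

Let $K_1,\ldots,K_s\in\mathbb{Z}^{p\times p}$, and put $t=s+2$ and $m=tp$. Define three matrices of order $m$, with blocks of order $p$:
$$
G_1=I_m,\qquad G_2=\big[\delta_{i+j,\,t+1}I_p\big]_{i,j=1}^t,\qquad
G_3=\begin{bmatrix}I&&&&\\I&I&&&\\I&K_1&I&&\\\vdots&\vdots&&\ddots&\\I&K_s&&&I\end{bmatrix}.
$$
Their inverses have integer entries, and $G_2=G_2^{-1}$ reverses the order of the blocks. With $G=\diag(G_1,G_2,G_3)$, set
\begin{equation}\label{eq_A}
N=\begin{bmatrix}0&I_m&0\\0&0&I_m\\0&0&0\end{bmatrix},\qquad
A=G^{-1}NG=\begin{bmatrix}0&G_2&0\\0&0&G_2G_3\\0&0&0\end{bmatrix}.
\end{equation}
Then $A$ is a strictly triangular integer matrix and $A^3=0$. For $\Pi\subseteq\{1,\ldots,p\}$, write $\Pi^{[j]}=\{i+kp:\ i\in\Pi,\ 0\leq k<j\}$.

\begin{lemma}\label{lem_flags}
\begin{enumerate}
\item[(a)] Let $R$ be an $m\times m$ matrix over a commutative ring. The three matrices $G_i^{-1}RG_i$ are triangular if and only if $R=I_t\otimes Z$, where $Z$ is triangular and commutes with $K_1,\ldots,K_s$.
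\item[(b)] Let $W$ be a subspace of $\K^m$. The three subspaces $G_i^{-1}W$ have pivot set $\Pi^{[t]}$ if and only if $W=W_0\oplus\cdots\oplus W_0$, where $W_0\in\bigcap_j\Omega(K_j,\Pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the condition is sufficient, because it implies $G_iR=RG_i$ or $G_iW=W$. We prove necessity.

(a) The cases $i=1,2$ give $R=\diag(Z_1,\ldots,Z_t)$ with triangular blocks. Write $RG_3=G_3U$ with $U$ triangular. The first block column of this equation shows that all the $Z_j$ are equal to $Z:=U_{11}$. The second block column, read from the top, gives $U_{12}=0$, $U_{22}=Z$ and $ZK_j=K_jZ$.

(b) Let $\rho=|\Pi|$. By hypothesis, $W$ meets the span of the first $j$ block columns of $G_i$ in dimension $j\rho$. Thus the vectors of $W$ supported in blocks $1,\ldots,j$, and those supported in blocks $j,\ldots,t$, form subspaces of dimensions $j\rho$ and $(t-j+1)\rho$. Since $\dim W=t\rho$, their intersection has dimension at least $\rho$. It follows that $W=W_1\oplus\cdots\oplus W_t$, with $W_j\subseteq\K^p$ of dimension $\rho$ and $\piv(W_j)=\Pi$.

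The first block column of $G_3$ shows that $\bigcap_jW_j$ has dimension $\rho$, so all the $W_j$ are equal to one subspace $W_0$. The first two block columns show that the pairs $(v,w)$ with $(v,v+w,v+K_1w,\ldots,v+K_sw)\in W$ form a space of dimension $2\rho$. These are the pairs in $W_0\oplus W_0$ with $K_jw\in W_0$ for all $j$. Hence $K_jW_0\subseteq W_0$.
\end{proof}

\begin{proposition}\label{prop_omega}
For the matrix $A$ in \eqref{eq_A} and $\rho=|\Pi|$, we have
$$
\Omega(A,\Pi^{[3t]})\simeq\Big(\bigcap_{j}\Omega(K_j,\Pi)\Big)\times\K^d,\qquad d=2t^2\rho(p-\rho).
$$
\end{proposition}

\begin{proof}
A subspace $L$ is $A$-invariant exactly when $GL$ is $N$-invariant. Write the vectors of $GL$ as $(y_1,y_2,y_3)$ with $y_i\in\K^m$. Let $W^{(i)}$ consist of the components $y_i$ of those vectors whose later components vanish. Since $G$ is block diagonal, $\piv(L)=\Pi^{[3t]}$ if and only if $\piv(G_i^{-1}W^{(i)})=\Pi^{[t]}$ for $i=1,2,3$.

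Let $L\in\Omega(A,\Pi^{[3t]})$. As $N(y_1,y_2,y_3)=(y_2,y_3,0)$, we have $W^{(3)}\subseteq W^{(2)}\subseteq W^{(1)}$. These spaces have the same dimension, so they coincide. By Lemma \ref{lem_flags}(b), they are equal to $W_0\oplus\cdots\oplus W_0$ for some $W_0\in\bigcap_j\Omega(K_j,\Pi)$. If $B$ is the echelon basis of this sum, the echelon basis of $GL$ is
$$
\begin{bmatrix}B&B_{12}&B_{13}\\0&B&B_{23}\\0&0&B\end{bmatrix},
$$
where the $B_{ij}$ vanish in the rows $\Pi^{[t]}$.

Conversely, every matrix of this form defines a subspace $L$ with pivot set $\Pi^{[3t]}$. The matrix $N$ annihilates the first block column and maps the second to the first. The image of the third block column agrees with the second in all pivot rows. So the range is $N$-invariant if and only if $B_{23}=B_{12}$. The free data are $W_0$ and the $d$ remaining entries of $B_{12}$ and $B_{13}$, and the passage between the echelon bases of $L$ and $GL$ is rational in both directions.
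\end{proof}

\subsection{Prescribing the pivots}

\begin{proposition}\label{prop_force}
Fix $\ell\geq2$. Given a strictly triangular $A\in\mathbb{Z}^{k\times k}$ and $\Pi\subseteq\{1,\ldots,k\}$, one can construct in polynomial time a monic triangular polynomial $T(\lambda)$ of degree $\ell$ with integer coefficients, together with a rational solvent, such that:
\begin{enumerate}
\item[(a)] the eigenvalues of $T(\lambda)$ are integers, and its elementary divisors are those of $A$ and others of degree at most three;
\item[(b)] over every field of characteristic zero, the set of triangular solvents is a disjoint union of $\nu$ sets isomorphic to $\Omega(A,\Pi)$, where $\nu$ is a power of $\ell-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We build a triangular pair $(X,J)$ over $\mathbb{Q}$. The levels are, in this order, some auxiliary levels, then $b_1,\ldots,b_k$, and then a level $c_i$ for each $i\notin\Pi$. Up to a permutation, $J$ is the direct sum of $A$ and of upper Jordan blocks whose eigenvalues are $1,2,3,\ldots$, each used for only one block. We specify a block by listing the levels of its indices, and we keep the order of the indices within each block.

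To \emph{pad} a level $y$ means to create a new auxiliary level $a$, one block $(a,a,y)$ of order three, and $\ell-2$ blocks $(a)$ of order one. Place the $i$-th index of $A$ in level $b_i$, and proceed as follows.
\begin{itemize}
\item If $i\in\Pi$, pad the level $b_i$ exactly $\ell-1$ times.
\item If $i\notin\Pi$, add a block $(b_i,c_i)$ of order two. Then pad $b_i$ exactly $\ell-2$ times and $c_i$ exactly $\ell-1$ times. Let $a_i$ be one of the auxiliary levels created for $c_i$.
\end{itemize}
Every level now has $\ell$ indices. For an index in level $y$, the column of $X$ is the coordinate vector $e_y$, with one exception: for $i\notin\Pi$, the $i$-th index of $A$ has the column $e_{b_i}+e_{a_i}$.

Condition (i) of Definition \ref{def_pair} holds by the order of the levels. In each level $y$ we have $x_y=(1,\ldots,1)$, and every eigenvector of $J_y$ is a multiple of a coordinate vector. The kernel of the matrix in (ii) is $J_y$-invariant and is annihilated by $x_y$. It contains no eigenvector, so it is zero. Thus \eqref{eq_coeff} defines a triangular polynomial with rational coefficients that satisfies (a).

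The summands of $J$ have disjoint spectra. Hence the $J$-invariant subspaces are the direct sums of an $A$-invariant subspace $L_0$ and of the spans of initial segments of the Jordan blocks. The pivots of such a sum are those of $L_0$ together with the indices in the segments.

Suppose that there is exactly one pivot in each level. A block $(a,a,y)$ can then contribute at most its first index, so it gives no pivot to $y$. For $i\in\Pi$, the pivot in $b_i$ must therefore come from $L_0$. For $i\notin\Pi$, the pivot in $c_i$ must come from the block $(b_i,c_i)$, which then also supplies the pivot in $b_i$. Consequently $\piv(L_0)=\Pi$. Conversely, any $L_0\in\Omega(A,\Pi)$ can be completed in this way, with $\ell-1$ independent choices in each auxiliary level. Proposition \ref{prop_pair} gives (b).

Next, select all the indices of $A$, all the blocks $(b_i,c_i)$, and the first index of each block $(a,a,y)$ for which $a$ is not one of the $a_i$. They span an invariant subspace, and the corresponding columns of $X$ form a basis of $\mathbb{Q}^n$. As in the proof of Proposition \ref{prop_pair}, we obtain a rational solvent.

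It remains to clear denominators. The diagonal entries of $T(\lambda)$ are the characteristic polynomials of the $J_y$, which have integer coefficients. Let $\delta$ be a common denominator of the other coefficients, and let $D=\diag(1,\delta,\ldots,\delta^{n-1})$. Then $D^{-1}T(\lambda)D$ has integer coefficients, and $S\mapsto D^{-1}SD$ preserves triangularity. All the steps consist of rational linear algebra on data of polynomial size.
\end{proof}

\subsection{Polynomial systems and triangular solvents}

\begin{theorem}\label{thm_three}
Fix $\ell\geq2$. Given a system \eqref{eq_system}, one can construct in polynomial time a monic triangular polynomial $T(\lambda)$ of degree $\ell$, with integer coefficients and integer eigenvalues, such that:
\begin{enumerate}
\item[(a)] all its elementary divisors have degree at most three;
\item[(b)] it has a rational solvent, which is produced by the construction;
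\item[(c)] there are integers $\nu\geq1$ and $d\geq0$ such that, over every field $\K$ of characteristic zero, its triangular solvents form a disjoint union of $\nu$ sets isomorphic to $\V(\K)\times\K^d$. If $\ell=2$, then $\nu=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions \ref{prop_omega} and \ref{prop_force}, it suffices to find integer matrices $K_j$ and a set $\Pi$, of polynomial size, with $\bigcap_j\Omega(K_j,\Pi)\simeq\V(\K)$. We use an affine version of the construction in \cite{Rei}.

Identify $\K^p$ with the space of pairs $(v,Y)$, where $v\in\K^{h+1}$ and $Y$ is symmetric of order $h+1$. The coordinates are the entries of $v$, followed by the $y_{ij}$ with $i\leq j$, and $y_{h+1,h+1}$ comes last. Choose integer linear forms $\phi_k$ such that $\phi_k(uu^T)=f_k(z)$ for $u=(z_1,\ldots,z_h,1)^T$. Let $\Pi=\{h+1,p\}$, and let the $K_j$ be the matrices of the maps
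$$
(v,Y)\mapsto(v,0),\qquad (v,Y)\mapsto(Ye_i,0),\qquad (v,Y)\mapsto(\phi_k(Y)e_1,0),
$$
for $1\leq i\leq h+1$ and $1\leq k\leq q$.

A subspace with pivot set $\Pi$ has an echelon basis $(u,0)$, $(v,Y)$, where $u=(z_1,\ldots,z_h,1)^T$, $v_{h+1}=0$ and $y_{h+1,h+1}=1$. It is invariant under all the maps if and only if $v$, the columns of $Y$ and the vectors $\phi_k(Y)e_1$ are multiples of $u$. Comparing last entries and using the symmetry of $Y$, we see that this means $v=0$, $Y=uu^T$ and $\phi_k(Y)=0$ for all $k$. The common invariant subspaces are therefore parametrized by $z\in\V(\K)$.
\end{proof}

Taking an inconsistent system, we see that the bound two in Theorem \ref{thm_two} cannot be raised for any $\ell\geq2$, even if $T(\lambda)$ is known to have a solvent.

\section{Triangular square roots}\label{sec_roots}

One might hope that $T(\lambda)=\lambda^2I-A$ is too special to show this behavior. We now prove that it is not, using the other half of Lemma \ref{lem_flags}. The elementary divisors of $T(\lambda)$ will be $\lambda^6$, so the result does not contain Theorem \ref{thm_three}. On the other hand, it holds in every characteristic and over $\mathbb{Z}$.

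\subsection{Polynomial systems and triangular square roots}

\begin{theorem}\label{thm_root}
Given a system \eqref{eq_system}, let $r=h+q$ and $n=6(r+1)(r+3)$. One can construct in polynomial time a strictly triangular matrix $A\in\mathbb{Z}^{n\times n}$ with $A^3=0$, together with an integer square root of $A$, and an integer $d$, with the following property. For every integral domain $\K$, with group of units $\K^\times$,
$$
\{S\in\K^{n\times n}:\ S\text{ triangular},\ S^2=A\}\simeq\V(\K)\times\K^\times\times\K^d.
$$
The coordinates of the point of $\V(\K)$ associated with $S$ are ratios of entries of $S$.
\end{theorem}

\begin{proof}
Write the homogenized equations as
$$
\hat f_k(u_0,\ldots,u_h):=u_0^2f_k(u_1/u_0,\ldots,u_h/u_0)=\sum_{0\leq j\leq i\leq h}\gamma_{ij}^ku_iu_j,
$$
and put $\gamma^k_{ij}=0$ for all other $i,j\in\{0,\ldots,r\}$. Let $\Lambda$ be the $\K$-algebra of rank $p=2r+2$ with ordered basis
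$$
w_1,\ldots,w_r,\ x_0,x_1,\ldots,x_r,\ 1,
$$
in which $w_iw_j=w_ix_j=x_jw_i=0$ and
\begin{equation}\label{eq_product}
x_ix_j=\delta_{i0}w_j-\delta_{j0}w_i+\sum_{k=1}^q\gamma_{ij}^kw_{h+k},\qquad w_0:=0.
\end{equation}
The product is associative, because any product of three basis elements other than $1$ vanishes. The $x_j$ generate $\Lambda$, since $x_0x_j=w_j$ for $j\geq1$.

Let $K_1,\ldots,K_{r+1}$ be the matrices of right multiplication by $x_0,\ldots,x_r$, and let $A$ be given by \eqref{eq_A}. Here $t=r+3$, so the order of $A$ is $3tp=n$.

A square root $S$ of $A$ commutes with $A$. Hence $GSG^{-1}$ commutes with $N$, that is,
\begin{equation}\label{eq_S}
S=G^{-1}\begin{bmatrix}R_0&R_1&R_2\\0&R_0&R_1\\0&0&R_0\end{bmatrix}G.
\end{equation}
For a matrix of this form, $S^2=A$ is equivalent to
\begin{equation}\label{eq_R}
R_0^2=0,\qquad R_0R_1+R_1R_0=I,\qquad R_0R_2+R_1^2+R_2R_0=0.
\end{equation}
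When $R_0=\left[\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right]$, with blocks of order $m/2$, direct multiplication shows that the solutions of \eqref{eq_R} are
\begin{equation}\label{eq_U}
R_1=\begin{bmatrix}U_1&U_2\\I&-U_1\end{bmatrix},\qquad
R_2=\begin{bmatrix}U_3&U_4\\-U_1^2-U_2&\ U_2U_1-U_1U_2-U_3\end{bmatrix},
\end{equation}
with $U_1,\ldots,U_4$ arbitrary. Taking all $U_i=0$ gives an integer square root of $A$.

The matrix \eqref{eq_S} is triangular if and only if its diagonal blocks $G_i^{-1}R_0G_i$ are. By Lemma \ref{lem_flags}(a), this means that $R_0=I_t\otimes Z$, where $Z$ is triangular and commutes with all right multiplications in $\Lambda$. Such a map is left multiplication by $\xi=Z(1)$, and we denote it by $Z_\xi$. Conversely, every $Z_\xi$ commutes with the right multiplications and is triangular in our basis. It remains to solve \eqref{eq_R} with $R_0=I_t\otimes Z_\xi$.

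The first equation says that $\xi^2=0$. Since $\K$ is a domain, the coefficient of $1$ in $\xi$ must vanish, so
$$
\xi=\sum_{i=0}^ru_ix_i+\sum_{i=1}^rv_iw_i.
$$
For any element of this form, \eqref{eq_product} gives
\begin{align}
\xi^2&=\sum_{k=1}^q\hat f_k(u_0,\ldots,u_h)\,w_{h+k},\label{eq_square}\\
\xi x_j&=u_0w_j+\sum_{k=1}^q\Big(\sum_i\gamma_{ij}^ku_i\Big)w_{h+k},\qquad 1\leq j\leq r.\label{eq_xi}
\end{align}
The sum in \eqref{eq_xi} vanishes when $j>h$.

We claim that the second equation in \eqref{eq_R} forces $u_0$ to be a unit. Suppose first that $\K$ is a field and $u_0=0$. Then the range of $Z_\xi$ lies in the span of $\xi$, $\xi x_0$ and $w_{h+1},\ldots,w_r$. Since $h\geq2$, we obtain
\begin{equation}\label{eq_rank}
\operatorname{rank}(I_t\otimes Z_\xi)\leq t(q+2)<t(r+1)=m/2.
\end{equation}
Hence $R_0R_1+R_1R_0$ is singular for every $R_1$. If $\K$ is a domain and $u_0$ is not a unit, the same argument applies modulo a maximal ideal that contains $u_0$. This proves the claim. By \eqref{eq_square}, the equation $\xi^2=0$ now says that
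$$
z=(u_1/u_0,\ldots,u_h/u_0)\in\V(\K).
$$

Conversely, let $u_0\in\K^\times$ and $z\in\V(\K)$, and let $u_{h+1},\ldots,u_r$ and $v_1,\ldots,v_r$ be arbitrary. By \eqref{eq_xi}, the elements
$$
\xi,\ \xi x_1,\ldots,\xi x_r,\ 1,\ x_1,\ldots,x_r
$$
form a basis of $\Lambda$: the change of basis has determinant $\pm u_0^{r+1}$. As $\xi^2=0$, the matrix of $Z_\xi$ in this basis is $\left[\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right]$. After a fixed permutation, the same is true of $R_0$. In the new basis, the solutions $(R_1,R_2)$ are therefore given by \eqref{eq_U}.

Thus the triangular square roots are parametrized by $z$, $u_0$ and $d=q+r+m^2$ free scalars. In both directions the only denominators are powers of $u_0$. Finally, the leading $p\times p$ block of $S$ is $Z_\xi$, and its last column contains $u_0,\ldots,u_h$.
\end{proof}

\subsection{Complexity of the existence problem}

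Recall that $\exists\mathbb{R}$ is the class of problems that reduce in polynomial time to the existential theory of the reals. Deciding whether a system of integer polynomial equations has a real solution is complete for this class (see, e.g., \cite{SS}).

\begin{corollary}\label{cor_complexity}
Let $\K$ be $\mathbb{Q}$, $\mathbb{R}$ or $\mathbb{C}$. Each of the following problems is equivalent, under polynomial-time reductions, to deciding whether a system of integer polynomial equations has a solution over $\K$:
\begin{enumerate}
\item[(a)] for a fixed $\ell\geq2$, decide whether a monic triangular integer polynomial of degree $\ell$, with elementary divisors of degree at most three, has a triangular solvent over $\K$;
\item[(b)] decide whether a triangular integer matrix $A$ with $A^3=0$ has a triangular square root over $\K$.
\end{enumerate}
In particular, both are $\exists\mathbb{R}$-complete for $\K=\mathbb{R}$. Moreover, there is an order $n$ for which problem (b) over $\mathbb{Z}$ is undecidable.
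\end{corollary}

\begin{proof}
Both problems are polynomial systems in the entries of $S$ and of its powers. Theorems \ref{thm_three} and \ref{thm_root} give the reverse reductions.

By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is a fixed integer polynomial $f(y,z)$ such that no algorithm decides, given $y\in\mathbb{Z}$, whether $f(y,z)=0$ has a solution $z$ in integers. When this equation is written in the form \eqref{eq_system}, the numbers $h$ and $q$ can be taken independent of $y$. Apply Theorem \ref{thm_root} with $\K=\mathbb{Z}$.
\end{proof}

\begin{example}
The system $z_2=z_1^2$, $z_3=z_2^2$, $z_1z_3=z_1+1$ is equivalent to $z_1^5-z_1-1=0$, whose Galois group is the symmetric group on five letters. The associated nilpotent integer matrix has real triangular square roots. None of its complex triangular square roots has all its entries expressible by radicals over $\mathbb{Q}$.
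\end{example}

\subsection{Example: A matrix whose triangular square roots are all large}

The construction also gives a lower bound that does not depend on any assumption from complexity theory.

\begin{corollary}\label{cor_norm}
Let $h\geq2$ and $n=6(2h+1)(2h+3)$. There is a triangular matrix $A\in\mathbb{Z}^{n\times n}$, with $A^3=0$ and $|a_{ij}|\leq2$, such that:
\begin{enumerate}
\item[(a)] $A$ has an integer square root of spectral norm at most $2n^2$;
\item[(b)] $A$ has triangular integer square roots, but every triangular complex square root satisfies
$$
\|S\|_2\geq\tfrac13\,2^{2^{h-2}}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm_root} to $f_1=z_1-2$ and $f_k=z_k-z_{k-1}^2$, for $2\leq k\leq h$. This system has a unique solution, which is integral and has $z_h=2^{2^{h-1}}$. The coefficients in \eqref{eq_product}, and hence the entries of $G_3$ and $A$, have modulus at most two.

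(a) The nonzero blocks of $G_3^{-1}$ are $\pm I$, $-K_j$ and $K_j-I$. Thus $\|G\|_2\leq2m$ and $\|G^{-1}\|_2\leq3m$. For the root obtained from \eqref{eq_U} with all $U_i=0$, the middle factor in \eqref{eq_S} has norm at most two. Its norm is therefore at most $12m^2\leq2n^2$.

(b) Triangular integer roots exist because $\V(\mathbb{Z})\neq\emptyset$. Let $S$ be any triangular complex root. By \eqref{eq_S}, $R_0$ and $R_1G_2$ are submatrices of $S$. Consequently
$$
2^{2^{h-1}}|u_0|=|u_h|\leq\|S\|_2\qquad\text{and}\qquad\|R_1\|_2\leq\|S\|_2.
$$
Write $R_0=R'+u_0E$, where $E=I_t\otimes Z_{x_0}$ and $R'=I_t\otimes Z_{\xi-u_0x_0}$. The map $Z_{x_0}$ annihilates the $w_j$ and sends $1$ to $x_0$, $x_0$ to $-2w_{h+1}$, and $x_j$ to $w_j$ for $j\geq1$. So $\|E\|_2=\sqrt5$.

The estimate \eqref{eq_rank} did not use $\xi^2=0$, and it shows that $\operatorname{rank}R'<m/2$. Hence
$$
I-u_0(ER_1+R_1E)=R'R_1+R_1R'
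$$
is singular, which gives $1\leq2\sqrt5\,|u_0|\,\|S\|_2$. Combining the inequalities, we find $\|S\|_2^2\geq2^{2^{h-1}}/(2\sqrt5)$, and the claim follows.
\end{proof}

\begin{remark}
A triangular square root of this matrix needs $2^{\Omega(\sqrt n)}$ binary digits in rational or fixed-point form. The growth of the norm cannot be worse than doubly exponential. Indeed, a nonempty real algebraic set in $k$ variables, defined by an integer polynomial of degree four with coefficients of $\tau$ bits, contains a point of norm at most $2^{\tau2^{O(k)}}$ \cite{BR}. Apply this to $\|S^2-A\|_F^2$. It follows that an integer matrix with bounded entries that has a triangular complex square root has one of norm at most $2^{2^{O(n^2)}}$.
\end{remark}

\section{Conclusion}

Over $\mathbb{C}$, the search for a triangular solvent used in \cite{BBS} can always be completed when the elementary divisors have degree at most two. With degree three, its consistency conditions can express any system of integer polynomial equations, and the same happens for square roots of triangular matrices with cube zero. A symbolic method that decides these conditions in all cases therefore also decides the solvability of general polynomial systems. We leave open the complexity of triangular square roots when $A^2=0$, and the correct exponent, between $\sqrt n$ and $n^2$, in the doubly exponential bound.

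\end{document}
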